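\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\cl}[1]{\mathscr{#1}}
\newcommand{\bl}[1]{\mathbb{#1}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bfseries Counting worse than average local optima of bipartite boolean quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local search for the bipartite boolean quadratic programming problem (BBQP) with $m+n$ variables, $m\le n$, where a move flips at most $\alpha$ variables on one side and any number on the other. Punnen, Sripratak and Karapetyan showed that a local optimum can be worse than the average of all solutions. We prove that the largest possible number of strict local optima of this kind, with $n$ unrestricted, equals the maximum size of a certain binary code. For $\alpha=\lceil\delta m\rceil$ with $\delta>0$ fixed, this number has a sharp threshold at $\delta^*=(\sqrt5-1)/4$. Above $\delta^*$ it is bounded, and we determine it exactly for large $m$. Below $\delta^*$ it is exponential, already for $n=O(m)$. The number of iterations that best improvement search can spend below the average has the same threshold, and the exponential lower bound holds for every pivoting rule. For $m=n$, both quantities can be exponential if $\delta<0.2029$ and are bounded if $\delta>0.2125$.
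\end{abstract}

\section{Introduction}

Given an $m\times n$ matrix $Q$, where $m\le n$, and row vectors $c\in R^m$ and $d\in R^n$, the {\it bipartite boolean quadratic programming problem} (BBQP) reads
\begin{align*}
\text{Maximize }\quad& f(x,y)=x^TQy+cx+dy\\
\text{subject to }\quad& x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
Once either of $x$ and $y$ is fixed, the other is easy to optimize. This leads to the neighborhood $\bl{N}^\alpha(x,y)$ of {\it radius} $\alpha$. It consists of all $(x',y')$ such that $x'$ differs from $x$ in at most $\alpha$ components, or $y'$ differs from $y$ in at most $\alpha$ components. The alternating algorithm searches $\bl{N}^0$, and Glover et al.~\cite{glover} used neighborhoods of this type within tabu search.

A classical test for a neighborhood is to compare its local optima with the average objective function value $\cl{A}$ of all solutions. Grover~\cite{grover} showed that standard neighborhoods for several problems pass this test. Punnen, Sripratak and Karapetyan~\cite[Theorem 7]{psk} showed that $\bl{N}^\alpha$ fails it, by giving an instance with $m=n$ and a solution worse than average that is locally optimal for $\alpha=n/5$. Sokol et al.~\cite{sokol} gave an example of the same nature for the bilinear assignment problem. These examples do not tell us how serious the failure is. A single bad local optimum could be dealt with by a restart. We therefore ask how many bad local optima an instance can have, and how long local search can stay below the average.

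Without reference to the average, such questions have been studied for flip neighborhoods. Hastings~\cite{hastings} bounded the number of local maxima of MAX-2-SAT. Instances of boolean quadratic programming on which single flips need exponentially many iterations under every pivoting rule were given by Sch\"affer and Yannakakis~\cite{sy}, Papp~\cite{papp}, and Michel and Scott~\cite{ms}. Papp also treats $k$ flips for fixed $k$ by taking $k$ copies of each variable, a device that does not reach a linear radius. We are not aware of earlier bounds on either quantity for the solutions of BBQP that are worse than average.

Call a solution a {\it trap} if it is worse than average and strictly better than every other solution in its neighborhood $\bl{N}^\alpha$. Strictness only prevents the count from being inflated by ties. Our upper bounds apply equally to any set of worse than average local optima no two of which are neighbors.

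In this paper we show that the maximum number of traps, over all instances with $m$ rows, is exactly the maximum size of a binary code with distances larger than $\alpha$ whose balls of radius $\alpha$ lie strictly on one side of a hyperplane through the center of the cube. For $\alpha=\lceil\delta m\rceil$ with fixed $\delta>0$, this gives a sharp threshold at
$$\delta^*=\frac{\sqrt5-1}{4}=0.3090\ldots.$$
For $\delta>\delta^*$ and large $m$ we compute the maximum exactly. It does not depend on $m$. For example, it jumps from one to six when $\delta$ drops below $1/3$. In this range, best improvement search stops or reaches the average within a bounded number of iterations. For $\delta<\delta^*$ we construct instances with $n=O(m)$ and $2^{\Omega(m)}$ traps. We also construct instances on which, from a suitable start, every pivoting rule makes $2^{\Omega(m)}$ iterations and still ends below the average, at a solution that dominates only an exponentially small fraction of all solutions.

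For square instances, both exponential lower bounds hold when $\delta<1/(4\sqrt3-2)=0.2029\ldots$, which includes the radius $n/5$ of~\cite{psk}. Both quantities are bounded by a constant when $\delta>(\sqrt{57}-5)/12=0.2124\ldots$. Thus the failure found in~\cite{psk} can occur on an exponential scale, and in this stronger form the constant $1/5$ cannot be raised by more than $0.0125$. We do not locate the threshold for traps of square instances within this window.

The following conventions are used. We write $\bl{B}^m=\{0,1\}^m$ and $\bl{U}^m=[0,1]^m$, and $\one$ is an all one vector. For 0-1 vectors, $|x|$ is the number of ones and $|x-x'|$ is the Hamming distance. The {\it ball} about $a\in\bl{B}^m$ is $\{x\in\bl{B}^m:|x-a|\le\alpha\}$. The formula for $f$ is also applied to fractional vectors. It is affine in each argument, so $\cl{A}=f(\frac12\one,\frac12\one)$, as observed in~\cite{psk}. We allow an additive constant in $f$, since it affects no comparison. A solution {\it dominates} all solutions that are no better than itself. A {\it run} of local search moves to a strictly better solution of the current neighborhood for as long as one exists. A {\it best improvement run} always chooses a best such solution. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\delta$ and on other fixed parameters.

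\section{Worse than average local optima and binary codes}

A solution is {\it poor} if its entire neighborhood is worse than average. A {\it poor family} is a set of poor solutions no two of which are neighbors. Of two neighbors, at most one can be a trap. Hence the traps of an instance form a poor family.

A set $C\subseteq\bl{B}^m$ is a {\it one-sided code} if distinct words of $C$ are at distance more than $\alpha$, and some affine function $\ell$ is positive at $\frac12\one$ and negative on the ball about every word of $C$. Let $H(m,\alpha)$ be the maximum size of a one-sided code.

\begin{theorem}\label{code}
Let $m\ge1$ and $\alpha\ge0$ be integers. A poor family of an instance with $m$ rows has at most $H(m,\alpha)$ members. For some $n$ there is an $m\times n$ instance with exactly $H(m,\alpha)$ traps.
\end{theorem}
\begin{proof}
No two members of a poor family are neighbors, so their $x$-parts are at distance more than $\alpha$ from each other. Let $x$ be in the ball about one of these $x$-parts. Then $f(x,y)<\cl{A}$ for all $y\in\bl{B}^n$, and averaging over $y$ gives $f(x,\frac12\one)<\cl{A}$. For small $\epsilon>0$, the function $\ell(x)=f(x,\frac12\one)-\cl{A}+\epsilon$ shows that the $x$-parts form a one-sided code.

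Conversely, let $C$ be a nonempty one-sided code. Scale $\ell$ so that $\ell(\frac12\one)>|C|(m-1)+2$, and put
$$M=\max\Big\{1,\max_{x\in\bl{B}^m}\ell(x)\Big\},\qquad L=m+\alpha+\lceil M\rceil.$$
Take one group of $L$ columns for each $a\in C$, and one further group of $L$ columns. Let $k_a(y)$ and $k_*(y)$ be the numbers of ones of $y$ in these groups. Since $|x-a|$ is affine in $x\in\bl{B}^m$,
$$f(x,y)=k_*(y)\,\ell(x)+\sum_{a\in C}k_a(y)\,\big(1-2|x-a|\big)$$
defines an instance of BBQP. Its average is $\frac L2\big(\ell(\frac12\one)-|C|(m-1)\big)>L$.

Fix $a\in C$ and let $y^a$ be the characteristic vector of its group, so that $f(a,y^a)=L$. Consider any other $(x,y)\in\bl{N}^\alpha(a,y^a)$. If $x=a$, then $k_a$ has coefficient 1 and the other counts have negative coefficients, so $f(x,y)<L$. If $0<|x-a|\le\alpha$, then $x\notin C$ and all the coefficients are negative, so $f(x,y)\le0$. If $|x-a|>\alpha$, then $|y-y^a|\le\alpha$ and
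$$f(x,y)\le\alpha M-(L-\alpha)(2\alpha+1)<0.$$
Thus $(a,y^a)$ is a trap for each $a\in C$.
\end{proof}

A one-sided code cannot have two complementary vectors in the union of its balls. It follows that $H(m,\alpha)=0$ for $\alpha\ge m/2$, whatever the value of $n$. It also follows that $H(m,0)\le2^{m-1}$, and a generic hyperplane through $\frac12\one$ gives equality. So the maximum number of traps for the alternating algorithm is exactly $2^{m-1}$.

\begin{corollary}\label{iter}
If a best improvement run is worse than average after $T$ iterations, then the instance has a poor family of size $\lceil T/2\rceil$. In particular, $T\le2H(m,\alpha)$.
\end{corollary}
\begin{proof}
Let $z^0,\ldots,z^T$ be the solutions visited. For $i<T$, the best value in $\bl{N}^\alpha(z^i)$ is $f(z^{i+1})<\cl{A}$. Hence $z^i$ is poor, and no $z^j$ with $j\ge i+2$ is its neighbor. Take the solutions $z^i$ with $i$ even and $i<T$.
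\end{proof}

\section{Large radius and the exact number of traps}

The hyperplane of a one-sided code can have arbitrary coefficients. We first show how to remove them. After complementing and permuting coordinates and dropping a constant, any affine function has nonnegative and nonincreasing coefficients. It can then be written as
\begin{equation}\label{prefix}
\ell=\sum_{j=1}^m\mu_jL_j,\qquad\text{where }\mu_j\ge0\text{ and }L_j(x)=x_1+\cdots+x_j.
\end{equation}
For $a\in\bl{B}^m$, obtain $a^+$ by changing the first $\alpha$ zeros of $a$ to ones, and $a^-$ by changing its first $\alpha$ ones to zeros. If fewer are available, change all of them. Both vectors are in the ball about $a$, and for every $j$,
\begin{equation}\label{pm}
L_j(a^+)=\min\{j,L_j(a)+\alpha\},\qquad L_j(a^-)=\max\{0,L_j(a)-\alpha\}.
\end{equation}

\begin{lemma}\label{bias}
Let $\alpha\ge m/4$, and let $\bar a$ be the mean of the words of a nonempty one-sided code $C$. Then $\sum_{i=1}^m|\bar a_i-\frac12|>\alpha$.
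\end{lemma}
\begin{proof}
The statement is unaffected by complementing or permuting coordinates. We may therefore assume that a function of the form (\ref{prefix}) is smaller on all the balls than at $\frac12\one$. Fix $a\in C$ and put $D_j=j/2-L_j(a^+)$. Then $\sum_j\mu_jD_j>0$, so $D_r>0$ for some $r$. By (\ref{pm}),
$$0\le L_r(a)<r/2-\alpha\le\alpha.$$
In particular $r>2\alpha$, and so $L_{2\alpha}(a)<\alpha$. Thus $a$ has at least $\alpha$ zeros among its first $2\alpha$ components, which gives $D_j=j/2-L_j(a)-\alpha$ for all $j\ge2\alpha$. For $j<2\alpha$ we have $D_j\le j/2-\min\{j,\alpha\}<0$. Discarding these terms,
$$\sum_{j\ge2\alpha}\mu_j\big(j/2-L_j(a)-\alpha\big)>0.$$
The left side is affine in $a$, so the inequality also holds for $\bar a$. Hence $\sum_{i\le j}(\frac12-\bar a_i)>\alpha$ for some $j$.
\end{proof}

We now apply the double counting behind the Johnson bound~\cite{johnson}. For an integer $R\ge2$, let $\phi_R$ be the piecewise linear function on $[0,1]$ that interpolates the values
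$$\phi_R(j/R)=\frac{2j(R-j)}{R(R-1)},\qquad j=0,1,\ldots,R.$$
It is concave and symmetric about $\frac12$, and hence nondecreasing on $[0,\frac12]$. Comparing it with the parabola that it interpolates gives
\begin{equation}\label{parabola}
2R^2\pi(1-\pi)-\tfrac12\ \le\ R(R-1)\phi_R(\pi)\ \le\ 2R^2\pi(1-\pi).
\end{equation}
For $\delta^*<\delta<\frac12$, let $R(\delta)$ be the largest $R\ge2$ such that
\begin{equation}\label{cond}
\phi_R(\tfrac12-\delta)>\delta,
\end{equation}
and let $R(\delta)=1$ if there is none. Since $\delta^*$ is the positive root of $4\delta^2+2\delta-1$, the upper bound in (\ref{parabola}) shows that $R(\delta)$ is well defined and that
$$R(\delta)<\frac{2\delta}{4\delta^2+2\delta-1}.$$

\begin{theorem}\label{exact}
Fix $\delta^*<\delta<\frac12$ and let $\alpha=\lceil\delta m\rceil$. Every instance with $m$ rows has at most $R(\delta)$ traps, and every best improvement run stops or becomes no worse than average within $2R(\delta)+1$ iterations. For all large $m$, there is an instance with $n=O(m)$ and exactly $R(\delta)$ traps.
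\end{theorem}
\begin{proof}
Let $C$ be a one-sided code with $R\ge2$ words and mean $\bar a$. Put $p_i=\min\{\bar a_i,1-\bar a_i\}$. By Lemma~\ref{bias}, $\frac1m\sum_ip_i<\frac12-\delta$. The fraction of pairs of distinct words that differ in component $i$ is $\phi_R(p_i)$. Averaging the distance over all pairs and using concavity,
$$\delta m\le\alpha<\sum_{i=1}^m\phi_R(p_i)\le m\,\phi_R(\tfrac12-\delta).$$
Thus $R$ satisfies (\ref{cond}), and $H(m,\alpha)\le R(\delta)$. Theorem~\ref{code} and Corollary~\ref{iter} give the two upper bounds.

Conversely, let $R\ge2$ satisfy (\ref{cond}). Choose $0<\pi<\frac12-\delta$ with $\phi_R(\pi)>\delta$. Form a random $R\times m$ array of zeros and ones with independent columns. The number of ones in a column is $\lfloor R\pi\rfloor$ or $\lfloor R\pi\rfloor+1$, with mean $R\pi$, and their positions are uniformly random. By the law of large numbers, there is an outcome in which every row has $(\pi+o(1))m$ ones and every two rows are at distance $(\phi_R(\pi)+o(1))m$. Let $C$ be the set of rows. For $R=1$, let $C$ consist of the zero vector and put $\pi=0$.

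Fix $\rho$ with $\pi+\delta<\rho<\frac12$. For large $m$, the function $\ell(x)=\Lambda(\sum_ix_i-\rho m)$, with any $\Lambda>0$, shows that $C$ is a one-sided code. The scaling in the proof of Theorem~\ref{code} is achieved by a constant $\Lambda$. Hence $L=O(m)$, and that proof gives an instance with $(R+1)L=O(m)$ columns and at least $R$ traps. Take $R=R(\delta)$.
\end{proof}

A subset of a one-sided code is again one-sided. The proof therefore shows that if $R$ satisfies (\ref{cond}), then so do $2,\ldots,R-1$. Concavity gives $\phi_R(\pi)\le2\pi$, so (\ref{cond}) always fails for $\delta\ge\frac13$. For $R=6,7,8$, equality in (\ref{cond}) occurs at $\delta=\frac13,\frac{16}{49},\frac{11}{34}$, respectively. For large $m$ we obtain the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
$\delta$ & $[\frac12,1]$ & $[\frac13,\frac12)$ & $[\frac{16}{49},\frac13)$ & $[\frac{11}{34},\frac{16}{49})$\\ \hline
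Maximum number of traps & 0 & 1 & 6 & 7
\end{tabular}
\end{center}
At $\delta=\delta^*$, the lower bound in (\ref{parabola}) shows that (\ref{cond}) holds for every $R\ge2$. So $R(\delta)$ tends to infinity as $\delta$ decreases to $\delta^*$, and the construction above gives unboundedly many traps at $\delta^*$ itself.

\section{Small radius and exponential lower bounds}

The instance in Theorem~\ref{code} has more columns than traps. To obtain a number of traps that is exponential in $m+n$, we need a code that is described by a few linear equations. To obtain long runs as well, we need to be able to walk along it in short steps. Walks without short cuts are familiar from circuit codes~\cite{singleton} and from the long path problems of Horn, Goldberg and Deb~\cite{horn}. Our construction uses code concatenation~\cite{forney} and the affine hash functions of Carter and Wegman~\cite{cw}.

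\begin{lemma}\label{walk}
Fix $\eta>0$, positive numbers $\lambda_1,\ldots,\lambda_r$ with sum 1, numbers $\pi_1,\ldots,\pi_r\in[0,1]$, and $\delta$ with
$$0<\delta<\Delta:=\sum_{i=1}^r2\lambda_i\pi_i(1-\pi_i).$$
Let $m$ be large and $\alpha=\lceil\delta m\rceil$. There are an integer $k=\Omega(m)$, disjoint sets $I_1,\ldots,I_r\subseteq\{1,\ldots,m\}$, a set $S\subseteq\bl{B}^m$ and a linear function $\tau$ with the following properties.
\begin{itemize}
\item[(a)] $S$ is the set of 0-1 solutions of $O(m)$ linear equations. These equations and $\tau$ have integer coefficients of $O(m)$ bits.
\item[(b)] The size of $I_i$ is within $\eta m$ of $\lambda_im$. The number of ones in $I_i$ of any $s\in S$ is within $\eta m$ of $\lambda_i\pi_im$, and it is zero if $\pi_i=0$.
\item[(c)] The counter $t(s)=\sum_{i=1}^k2^{i-1}s_i$ takes all the values $0,\ldots,2^k-1$ on $S$. If $s,s'\in S$ and $|t(s)-t(s')|\ge2$, then $|s-s'|>\alpha$.
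\item[(d)] If $s\in S$ and $t(s)<2^k-1$, then some $s'\in S$ has $|s-s'|\le\alpha$ and $\tau(s')>\tau(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $0<\gamma<1$ with $2\gamma\le\eta$ and $(1-\gamma)^3\Delta>\delta$. Fix integers $q\ge4^{1/\gamma}$ and $J\ge1/\delta$.

{\it The inner code.} For large $b$, split $\{1,\ldots,b\}$ into $r$ parts, the $i$th of size $\lambda_ib+O(1)$. Draw $q$ words of $\bl{B}^b$ with independent components, those in part $i$ being 1 with probability $\pi_i$. By the law of large numbers, we can fix a constant $b$ and words $P_0,\ldots,P_{q-1}$ such that:
\begin{itemize}
\item the size of part $i$ is within $\gamma b$ of $\lambda_ib$, and $b>(1-\gamma)(b+q+1)$;
\item each word has within $\gamma b$ of $\lambda_i\pi_ib$ ones in part $i$, and none if $\pi_i=0$;
\item any two of the words are at distance at least $(1-\gamma)\Delta b$.
\end{itemize}
Let $k$ be the largest integer for which $h=2k+3$ satisfies $Jh(b+q+1)\le m$. Then $k=\Omega(m)$, and for large $m$,
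\begin{equation}\label{fill}
(1-\gamma)m\le Jhb\le m.
\end{equation}

{\it The outer code.} Write the integers $0,\ldots,q^h-1$ with $h$ digits in base $q$. Call an ordered pair of them {\it close} if the two agree in at least $\gamma h$ digits. There are at most $2^hq^{2h-\gamma h}\le2^{-h}q^{2h}$ close pairs. By Bertrand's postulate there is a prime $p$ with $q^h/2<p\le q^h$, and $p>2^k$.

Choose $\kappa_0,\kappa_1$ independently and uniformly from $\{0,\ldots,p-1\}$. For $0\le t<t'\le2^k$, the pair $(\kappa_1t+\kappa_0,\ \kappa_1t'+\kappa_0)$ is uniformly distributed modulo $p$. It is therefore congruent to a close pair with probability at most $2^{2-h}$. There are at most $2^{2k}$ choices of $t<t'$, and $2^{2k+2-h}=\frac12$. Hence we can fix $\kappa_0,\kappa_1$ so that none of these pairs is congruent to a close pair.

{\it The equations.} The first $k$ variables are the binary digits of $t$. They are followed by $J$ segments. Segment $j$ consists of a flag $e_j$, the $k+1$ binary digits of an integer $u_j$, and $h$ blocks. A block consists of $q$ selectors $\xi_0,\ldots,\xi_{q-1}$ and a body of $b$ variables. In each block we require that $\sum_i\xi_i=1$ and that the body equal $\sum_i\xi_iP_i$. The block then represents the digit $\sum_ii\xi_i$. Let $v_j$ be the integer whose base $q$ digits are represented by the blocks of segment $j$. It is a linear function of the selectors. We require
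\begin{equation}\label{hash}
v_j+pu_j=\kappa_1(t+e_j)+\kappa_0,\qquad j=1,\ldots,J.
\end{equation}
This uses $k+J(k+2)+Jh(b+q)\le Jh(b+q+1)\le m$ variables. The others are required to be zero. Let $S$ be the set of solutions, let $I_i$ be the union of the $i$th parts of all the bodies, and put $\tau=(J+1)t+\sum_je_j$.

Property (a) is clear, and (b) follows from the choice of the inner code and (\ref{fill}). The right side of (\ref{hash}) is nonnegative and less than $p(2^k+1)$. Division by $p$ thus shows that every choice of $t$ and $e_j$ extends to a valid segment $j$. In particular, $t$ takes all its values on $S$.

Suppose that two members of $S$ have counters $t,t'$ with $|t-t'|\ge2$. Then $t+e_j\ne t'+e'_j$ for every $j$, so $(v_j,v'_j)$ is not close. At least $(1-\gamma)Jh$ blocks therefore represent different digits. By (\ref{fill}), the distance is at least $(1-\gamma)^3\Delta m>\alpha$. This proves (c).

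For (d), suppose first that $e_j=0$ for some $j$. Set $e_j=1$ and solve (\ref{hash}) again for this $j$. Only segment $j$ changes, and it has at most $m/J\le\alpha$ variables. If instead all flags are 1, increase $t$ by one and set all flags to 0. This preserves (\ref{hash}) and changes at most $k+J\le m/J$ variables, for large $m$. In both cases $\tau$ increases by one.
\end{proof}

Penalties can confine local search to $S$, but they also make $\cl{A}$ very small. We repair this by adding a function $g$ that has a positive average and offers no gain near $S$. For $n\ge m$, write $y=(y',w)$ with $y'\in\bl{B}^m$ and $w\in\bl{B}^{n-m}$. For $s\in\bl{B}^m$, let $\hat s$ be the solution with $x=y'=s$ and $w=0$. The distance $|x-y'|=\sum_i(x_i+y'_i-2x_iy'_i)$ is a BBQP objective function. Penalizing it is the device used in~\cite[equation (1)]{psk} to embed boolean quadratic programs in BBQP.

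\begin{lemma}\label{embed}
Let $S$ and $k$ be as in Lemma~\ref{walk}. Let $g$ be an $m\times n$ BBQP objective function with integer coefficients and positive average. Suppose that $g(\hat s)=0$ and $g\le0$ on $\bl{N}^\alpha(\hat s)$ for every $s\in S$. Then there are
\begin{itemize}
\item[(i)] an $m\times n$ instance with at least $2^{k-1}$ traps, and
\item[(ii)] an $m\times n$ instance and a starting solution from which every run makes at least $2^k-1$ iterations and ends worse than average.
\end{itemize}
These traps and final solutions are strictly worse than every solution at which $g>0$.
\end{lemma}
\begin{proof}
Let $S'=\{x\in\bl{B}^m:Ex=e\}$ be a subset of $S$ defined by integer equations, and let $\psi$ be a linear function with integer coefficients. Define
\begin{align*}
f_1&=\psi(x)-K_1(Ex-e)^T(Ey'-e),\\
f_2&=f_1-K_2\big(|x-y'|+|w|\big),\\
f&=f_2+K_3\,g.
\end{align*}
Here $K_1=1+\operatorname{osc}\psi$, $K_2=1+\operatorname{osc}f_1$ and $K_3=1+4\operatorname{osc}f_2$, where $\operatorname{osc}$ is the maximum minus the minimum over 0-1 vectors. Then $f$ is a BBQP objective function, and $f(\hat s)=f_2(\hat s)=\psi(s)$ for $s\in S'$.

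The average of $g$ is a positive multiple of $\frac14$. Hence the average of $f$ is at least $\min f_2+K_3/4>\max f_2$. Likewise, $f>\max f_2$ wherever $g>0$. So for $s\in S'$, the solution $\hat s$ is worse than average and worse than every solution with $g>0$.

Let $s\in S'$, and let $(x,y)\in\bl{N}^\alpha(\hat s)$ satisfy $f(x,y)\ge f(\hat s)$. Since $g(x,y)$ is a nonpositive integer, the choice of $K_3$ forces $g(x,y)=0$. The choice of $K_2$ then forces $y'=x$ and $w=0$. The penalty in $f_1$ is now a sum of squares, and the choice of $K_1$ forces $x\in S'$. Thus $(x,y)=\hat x$ with $x\in S'$. Moreover, $\hat x\in\bl{N}^\alpha(\hat s)$ if and only if $|x-s|\le\alpha$.

For (i), take $S'=\{s\in S:s_1=0\}$ and the injective function $\psi(x)=\sum_i2^ix_i$. The counter takes exactly the $2^{k-1}$ even values on $S'$. By (c), members of $S'$ with different counters are at distance more than $\alpha$. For each even value, the member with this counter that maximizes $\psi$ therefore gives a trap.

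For (ii), take $S'=S$ and $\psi=\tau$, and start at some $\hat s$ with $t(s)=0$. Every run stays in $\{\hat s:s\in S\}$. By (c), an iteration raises the counter by at most one. By (d), the run cannot stop before the counter reaches $2^k-1$.
\end{proof}

In both applications below, $n=O(m)$ and the coefficients of $g$ are $O(m)$. The resulting instances then have integer data of $O(m)$ bits.

\begin{theorem}\label{expo}
Fix $0<\delta<\delta^*$ and let $\alpha=\lceil\delta m\rceil$. For all large $m$ there is an instance with $n=O(m)$ and $2^{\Omega(m)}$ traps. There is also an instance with $n=O(m)$ and a starting solution from which every run makes $2^{\Omega(m)}$ iterations and ends worse than average. These traps and final solutions each dominate only a fraction $2^{-\Omega(m)}$ of all solutions.
\end{theorem}
\begin{proof}
Since $\delta<\delta^*$, we have $2(\frac12-\delta)(\frac12+\delta)>\delta$. So we can choose $0<\pi<\frac12-\delta$ with $2\pi(1-\pi)>\delta$. Apply Lemma~\ref{walk} with $r=1$, $\pi_1=\pi$ and $\eta=\frac14(\frac12-\delta-\pi)$. Put $\theta=\lfloor(\frac12-\eta)m\rfloor$. By (b), every $s\in S$ has $|s|\le(\pi+2\eta)m$, and hence $|s|+\alpha<\theta$ for large $m$. Let $w$ have $W=\lceil8m/\eta\rceil$ components, and define
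$$g(x,y)=|w|\,\big(|x|-\theta\big)-m\,|x-y'|.$$
Its average is $\frac W2(\frac m2-\theta)-\frac{m^2}2>0$, and $g(\hat s)=0$.

Let $s\in S$ and $(x,y)\in\bl{N}^\alpha(\hat s)$. If $|x-s|\le\alpha$, then $|x|<\theta$ and $g(x,y)\le0$. Otherwise $|x-s|=\alpha+j$ with $j\ge1$, and $|y'-s|+|w|\le\alpha$. Then $|x|-\theta<j$ and $|x-y'|\ge j$, so $g(x,y)\le\alpha j-mj\le0$. Thus Lemma~\ref{embed} applies.

Finally, $g>0$ whenever $|w|>W/4$ and $|x|\ge\frac12(1-\eta)m$. By Hoeffding's inequality~\cite{hoeffding}, this holds for all but a fraction $2^{-\Omega(m)}$ of the solutions.
\end{proof}

Theorems~\ref{exact} and~\ref{expo} together establish the threshold at $\delta^*$, both for the number of traps and for the length of best improvement runs below the average.

\section{Square instances}

We now take $m=n$, as in the example of~\cite{psk}. There is no room for the variables $w$, and a different function $g$ is needed.

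\begin{theorem}\label{sqlow}
Let $\delta_1=1/(4\sqrt3-2)$. Fix $0<\delta<\delta_1$ and let $\alpha=\lceil\delta n\rceil$. For all large $n$ there is an $n\times n$ instance with $2^{\Omega(n)}$ traps. There is also an $n\times n$ instance and a starting solution from which every run makes $2^{\Omega(n)}$ iterations and ends worse than average. These traps and final solutions each dominate only a fraction $2^{-\Omega(n)}$ of all solutions.
\end{theorem}
\begin{proof}
Fix $\beta$ with $\delta<\beta<\delta_1$, and put
$$(\lambda_1,\lambda_2,\lambda_3)=\Big(\frac{6\delta_1-2\beta}{\sqrt3},\ \frac{2\beta}{\sqrt3},\ 1-2\sqrt3\,\delta_1\Big),\qquad(\pi_1,\pi_2,\pi_3)=\Big(0,\ \frac{\sqrt3}2,\ \frac12\Big).$$
The $\lambda_i$ are positive with sum 1, and $\lambda_1>2\lambda_2$ and $\lambda_2\pi_2=\beta$. Using $\frac12=(2\sqrt3-1)\delta_1$, we get
$$\Delta=(2-\sqrt3)\beta+\tfrac12-\sqrt3\,\delta_1=(2-\sqrt3)\beta+(\sqrt3-1)\delta_1>\delta.$$
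Apply Lemma~\ref{walk} with $\eta$ so small that $\lambda_1-2\lambda_2\ge4\eta$ and $\beta-\eta>\delta$. Let $\omega_i(x)$ be the number of ones of $x$ in $I_i$. By (b), $|I_1|\ge2|I_2|+\eta n$, and every $s\in S$ has $\omega_1(s)=0$ and $\omega_2(s)\ge\alpha$. Define
$$g(x,y)=\omega_1(x)\omega_1(y)-\omega_1(x)\omega_2(y)-\omega_2(x)\omega_1(y).$$
Its average is $\frac14|I_1|(|I_1|-2|I_2|)>0$, and $g(\hat s)=0$ for $s\in S$.

A flip changes $\omega_1-\omega_2$ by at most one. So if $|x-s|\le\alpha$, then $\omega_1(x)\le\omega_2(x)$, and for every $y$,
$$g(x,y)=\big(\omega_1(x)-\omega_2(x)\big)\omega_1(y)-\omega_1(x)\omega_2(y)\le0.$$
The case $|y-s|\le\alpha$ is symmetric. Thus Lemma~\ref{embed} applies.

Finally, $2g=\omega_1(x)\big(\omega_1(y)-2\omega_2(y)\big)+\omega_1(y)\big(\omega_1(x)-2\omega_2(x)\big)$. This is positive when $\omega_1-2\omega_2$ is positive at both $x$ and $y$. The mean of $\omega_1-2\omega_2$ is at least $\eta n/2$, so Hoeffding's inequality gives the last assertion.
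\end{proof}

A trap remains a trap when the radius is reduced, and $\delta_1>\frac15$. Hence one instance has exponentially many traps simultaneously for all the radii $\alpha\le n/5$ considered in~\cite{psk}. The next theorem shows that a slightly larger radius leaves only boundedly many.

\begin{theorem}\label{squp}
Let $\delta_2=(\sqrt{57}-5)/12$, $m=n$ and $\alpha=\lceil\delta n\rceil$.
\begin{itemize}
\item[(i)] If $\delta=\delta_2+\epsilon$ with $\epsilon>0$, then every poor family has at most $\epsilon^{-2}$ members. So there are at most $\epsilon^{-2}$ traps, and every best improvement run stops or becomes no worse than average within $2\epsilon^{-2}+1$ iterations.
\item[(ii)] If $0<\delta<\delta_2$ is fixed and $n$ is large, then some instance has a poor family of size $2^{\Omega(n)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The number $\delta_2$ is the positive root of $(\frac13+2\delta)^2=1-2\delta$, and $6\delta_2>1$.

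(i) Take a nonempty poor family. Let $X$ be the convex hull of the union of the balls about its $x$-parts, and define $Y$ in the same way from its $y$-parts. Since $f$ is affine in each argument, $f<\cl{A}$ on $X\times\bl{U}^n$ and on $\bl{U}^n\times Y$. Write $u^\circ=(\one+u)/3$ and $X^\circ=\{u^\circ:u\in X\}$. For all $u,v\in\bl{U}^n$,
\begin{equation}\label{three}
\tfrac14f(u,v)+\tfrac38f(u^\circ,\one-v)+\tfrac38f(\one-u,v^\circ)=\cl{A}.
\end{equation}
Indeed, on the left side $q_{ij}$ has coefficient $\frac14u_iv_j+\frac18(1+u_i)(1-v_j)+\frac18(1-u_i)(1+v_j)=\frac14$, and $c_i$ and $d_j$ have coefficient $\frac12$. If $u,u^\circ\in X$ and $v,v^\circ\in Y$, then all three values of $f$ in (\ref{three}) are less than $\cl{A}$, which is impossible. By symmetry, we may assume that $X\cap X^\circ=\emptyset$.

These two sets are compact and convex, so some linear function $\ell$ satisfies $\max_X\ell<\min_{X^\circ}\ell$. The map $u\mapsto u^\circ$ commutes with complementing a coordinate, so we may assume that $\ell$ has the form (\ref{prefix}). Let $a$ be one of the $x$-parts. Then $3\ell(a^+)<\ell(\one)+\ell(a^-)$. By (\ref{pm}), there is an index $j=j(a)$ such that $z=L_j(a)$ satisfies
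$$3\min\{j,z+\alpha\}<j+\max\{0,z-\alpha\}.$$
The right side is at most $2j$, so the minimum equals $z+\alpha$. If $z\ge\alpha$, then $j>2z+4\alpha\ge6\alpha>n$, which is impossible. Therefore
\begin{equation}\label{light}
L_{j(a)}(a)<j(a)/3-\alpha.
\end{equation}
In particular $3\delta n<j(a)\le n$, and $\delta<\frac13$.

Divide $(3\delta n,n]$ into $\lceil(1-3\delta)/\epsilon\rceil\le1/\epsilon$ intervals of length at most $\epsilon n$. Suppose that $R\ge1$ of the $x$-parts have their index in a given interval, and let $j$ be the largest of these indices. By (\ref{light}), each of these words has $L_j(a)<j/3-\alpha+\epsilon n\le j/3-\delta_2n$. Let $\sigma$ be the sum of the $R$ vectors $\one-2a$. Its first $j$ components add up to at least $R(j/3+2\delta_2n)$. By the Cauchy--Schwarz inequality,
$$\sigma^T\sigma\ge R^2\,\frac{(j/3+2\delta_2n)^2}{j}\ge R^2n\big(\tfrac13+2\delta_2\big)^2=R^2n(1-2\delta_2).$$
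The second inequality holds because the fraction decreases in $j$ on $(0,6\delta_2n]$. On the other hand, the words are at distance more than $\delta n$ from each other, so
$$\sigma^T\sigma\le Rn+R(R-1)(1-2\delta)n.$$
Comparing the two bounds gives $R\le\delta/\epsilon<1/\epsilon$. The family thus has at most $\epsilon^{-2}$ members, and Corollary~\ref{iter} gives the bound on runs.

(ii) Since $(\frac13+2\delta)^2<1-2\delta$, we can choose $0<\pi<\frac13-\delta$ with $2\pi(1-\pi)>\delta$. Fix $\rho$ with $\pi+\delta<\rho<\frac13$. Lemma~\ref{walk}, with $r=1$, $\pi_1=\pi$ and small $\eta$, gives a set $S$ with $|s|+\alpha\le\rho n$ for all $s\in S$. With $u=|x|/n$ and $v=|y|/n$, let
$$f(x,y)=(1+1/\rho)uv-u-v.$$
Its average is $\frac14(1+1/\rho)-1>0$. If $u\le\rho$, then $f=v(u/\rho-1)+u(v-1)\le0$, and likewise if $v\le\rho$. So $\hat s$ is poor for every $s\in S$. By (c), choosing one $s$ for each even value of the counter gives a poor family of size $2^{k-1}$.
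\end{proof}

\section{Conclusion}

We have measured how badly the neighborhoods $\bl{N}^\alpha$ can fail the comparison with the average. When the number of columns is unrestricted, one trap can exist for every $\alpha<m/2$. The change from boundedly many to exponentially many traps occurs at the smaller radius $(\sqrt5-1)m/4$. At the same radius, the longest best improvement run below the average changes from bounded to exponential length.

For square instances we found the exact threshold $(\sqrt{57}-5)/12$ for poor families. For traps and for runs, the range $0.2029\ldots\le\delta\le0.2124\ldots$ remains open. By Theorem~\ref{squp}(ii), an argument that lowers the upper end must use more than the fact that the neighborhoods involved are worse than average. Our instances with exponentially many traps and $n=O(m)$ use exponentially large weights. Long runs need such weights, and it would be interesting to know whether the same numbers of traps can be obtained with small ones.

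\end{document}
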